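# Near-Optimal Regret for Multi-batch Self-Play: Few Batches Cannot Break the Curse of Multiagency

Claude

*Autonomous unpublished manuscript*

## Abstract

We study self-play in two-player zero-sum Markov games when policies can be updated only between batches. Consider $S$ states, $A$ and $B$ actions, horizon $H$ and $K$ episodes. The best known regret with $O(H+\log\log K)$ batches is $\tilde O(\sqrt{H^3S^2ABK})$, and Qiao and Wang (2024) asked whether the gap to the lower bound $\Omega(\sqrt{H^3S(A+B)K})$ can be closed. We determine the correct dependence on $S$, $A$, $B$ and $K$. A polynomial-time algorithm attains regret $\tilde O(\sqrt{H^3SABK})$, up to a lower-order term, with $O(H+\log\log K)$ batches. Conversely, $M$ batches force regret $\Omega(\sqrt{H^3SABK}/M^2)$. Replacing $AB$ by $A+B$, in regret or in sample complexity, therefore takes $\Omega(\min\{A,B\}^{1/4})$ batches.

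There are two technical ingredients: 1) a coverage design over policies whose worst-case value can be certified; 2) a matrix game in which every near-optimal strategy follows a long chain of hidden pointers.

## 1 Introduction

In self-play, a learner controls both players of an unknown game and looks for a policy that no opponent can exploit. Each state has $AB$ joint actions, but they need not all be estimated. V-learning finds an $\epsilon$-equilibrium in $\tilde O(H^5S(A+B)/\epsilon^2)$ episodes [Jin et al., 2021]. This saving is known as breaking the *curse of multiagency*.

V-learning changes its policies after every episode. That is impractical when data are collected in parallel or when each deployment is costly. Zhang et al. [2022] showed that a single agent loses almost nothing by updating rarely: $O(H+\log\log K)$ batches suffice for near-minimax regret. Qiao and Wang [2024] introduced the corresponding model for games.

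**Definition 1 (Self-play with $M$ batches).** The learner splits the $K$ episodes in advance into $M$ consecutive batches. At the start of each batch it chooses a joint policy, which is used throughout the batch.

With $O(H+\log\log K)$ batches, Qiao and Wang obtained regret $\tilde O(\sqrt{H^3S^2ABK})$ in exponential time. This exceeds the lower bound of Bai and Jin [2020] by a factor $\sqrt{S\min\{A,B\}}$, and they left the following problem open.

**Question 1.** *Can $O(H+\log\log K)$ batches give regret $\tilde O(\sqrt{H^3S(A+B)K})$?*

We show that the factor $\sqrt S$ can be removed and the factor $\sqrt{\min\{A,B\}}$ cannot.

**Theorem 1.** *Let $K\ge4$. Algorithm 1 uses at most $2H+\lceil\log_2\log_2K\rceil+1$ batches. On every game, with probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\le\tilde O\big(\sqrt{H^3SABK}+H^6S^2AB\,K^{3/8}\big).$$
*Its computation consists of polynomially many linear programs of size polynomial in $S,A,B,H,K$.*

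**Theorem 2.** *There is a universal $c>0$ such that the following holds for $S\ge4$, $H\ge3$, $M\le c\min\{A,B\}$ and every $K$. For every algorithm with $M$ batches, there is a game on which, with probability at least $1/3$,*
$$\mathrm{Regret}(K)\ge \frac{c}{M^2}\min\big\{HK,\sqrt{H^3SABK}\big\}.$$
*If the algorithm outputs a policy $\hat\mu$, there is a game on which, with probability at least $1/3$,*
$$V^*-V^{\hat\mu,\dagger}\ge \frac{c}{M^2}\min\big\{H,\sqrt{H^3SAB/K}\big\}.$$
*Both bounds hold even if each batch length is chosen when that batch starts.*

The proofs are in Appendices D and B respectively. Some polynomial factor in $M$ is unavoidable in the second bound, as Appendix E shows.

**Proposition 3.** *In an $A\times B$ matrix game with Bernoulli payoffs, for $1\le M\le1/\epsilon$, an $\epsilon$-equilibrium can be found with probability $1-\delta$ using $2M+1$ batches and $\tilde O((AB/M^2+A+B)/\epsilon^2)$ episodes.*

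**Our contribution.** The answer to Question 1 is no. By Theorem 2, regret $\kappa\sqrt{H^3S(A+B)K}$ with $\kappa\ge1$ and $K\ge HSAB$ requires $\Omega(\min\{A,B\}^{1/4}/\sqrt\kappa)$ batches. Likewise, for small $\epsilon$, finding an $\epsilon$-optimal policy takes $\Omega(H^3SAB/(M^4\epsilon^2))$ episodes. This separates few-batch algorithms polynomially from V-learning.

Among algorithms with $O(H+\log\log K)$ batches, the leading term of Theorem 1 is optimal up to a factor $\tilde O(H^2)$ in the range of Theorem 2. In particular it is optimal in $S,A,B,K$ up to logarithms.

## 2 Related Works

**Learning with few batches.** Perchet et al. [2016] and Gao et al. [2019] established the $\log\log K$ batch complexity of bandits. Qiao et al. [2022] and Zhang et al. [2022] treated MDPs. Our algorithm is built on the coverage design of Zhang et al. We also take from them the multiplicatively accurate clipped model, the three-stage schedule and the reference vector in the confidence region. The closest work is Qiao and Wang [2024], who combine these tools with uniform evaluation of all surviving policy pairs.

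**Zero-sum Markov games.** Fully adaptive Nash value iteration has regret $\tilde O(\sqrt{H^3SABK})$ [Liu et al., 2021]. Sample complexity linear in $A+B$ is due to Bai et al. [2020] and Jin et al. [2021]. A lower bound proportional to $AB$ is known when rewards are revealed only after sampling [K. Zhang et al., 2020]. In Theorem 2 the rewards are known and sampling adapts between batches. That pessimism needs coverage only of unilateral deviations is an insight from offline learning [Cui and Du, 2022].

**Other tools.** Pointer chasing is a classical source of round lower bounds [Nisan and Wigderson, 1993]. Chain constructions also appear in matrix-vector lower bounds for games [Kornowski and Shamir, 2025]. Our planner combines robust dynamic programming [Iyengar, 2005] with promised values [Abreu et al., 1990; Letchford et al., 2012]. Proposition 3 applies stochastic mirror-prox [Juditsky et al., 2011] with a surrogate game, as in optimization under similarity [Beznosikov et al., 2021].

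## 3 Preliminaries

**Episodic Markov games.** Each episode starts at $s_1$. At step $h$ and state $s$, the players simultaneously choose $a\in[A]$ and $b\in[B]$, and then observe both actions. Write $x=(h,s,a,b)$. The max-player receives a known reward $r(x)\in[0,1]$, and the next state is drawn from an unknown distribution $P_x$.

The minimax value is $V_h^*$, and $V^*=V_1^*(s_1)$. We fix a Markov policy $\mu^*$ such that, at every $(h,s)$,
$$V_h^*(s)=\min_b\sum_a\mu_h^*(a|s)\big(r(x)+P_xV^*_{h+1}\big).\tag{1}$$

As in Qiao and Wang [2024], policies may depend on the history of the episode. The two policies in a joint policy may share a random seed, drawn afresh in each episode. Let $V^{\mu,\dagger}$ be the value of $\mu$ against a best response that does not see the seed. If $\mu^k$ is the max-player's policy in episode $k$, their regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^*-V^{\mu^k,\dagger}\big).$$
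Theorem 2 also bounds the sum of duality gaps, which is at least as large.

**Notations.** Let $X=HSAB$ and $\iota=C_0\ln(2XK/\delta)$ for a large constant $C_0$. The symbol $\lesssim$ hides universal constants, and $\tilde O$ also hides logarithms. Put $\mathbb V(p,v)=pv^2-(pv)^2$.

The probability that a joint policy $\pi$ visits $x$ is $d^\pi(x)$. Under a sub-stochastic kernel $\hat P$, where missing mass ends the episode, it is $\hat d^\pi(x)$. The letter $\nu$ always denotes a Markov policy of the min-player.

## 4 Technique Overview

### 4.1 Coverage Design Framework

Given visit counts $N(x)$, the error in evaluating $\pi$ is governed by its *coverage number* $\sum_xd^\pi(x)/N(x)$. The key idea of Zhang et al. [2022] is that $k$ episodes of one mixture of surviving policies make this number $\tilde O(X/k)$ for every survivor. Computing the mixture needs occupancies only up to a constant factor.

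**Definition 2.** A sub-stochastic kernel $\hat P$ is *tight* if $e^{-1/H}P_x(s')\le\hat P_x(s')\le e^{1/H}P_x(s')$ whenever $\hat P_x(s')>0$.

Let $\bar d^\pi$ be the occupancy under $P$ restricted to the support of $\hat P$. Comparing the probabilities of each trajectory gives, for every joint policy,
$$e^{-1}\bar d^\pi\le\hat d^\pi\le e\,\bar d^\pi,\qquad \bar d^\pi\le d^\pi.\tag{2}$$

### 4.2 Technical Challenges

**Difficulty in evaluation.** In a game, a policy survives only if it does well against every opponent. Evaluating all pairs uniformly is what costs the extra $\sqrt S$.

**Difficulty in computation.** The design needs a pair that cooperates to reach given tuples, while its first component stays safe against a hostile opponent. Safety depends on states that the pair may never visit, so it is not a linear constraint on the pair's occupancy.

### 4.3 Key Techniques

**Certified policies.** We play only policies whose pessimistic value is nearly maximal. Their safety follows from the validity of the confidence region. We then need a narrow confidence interval for just one policy, $\mu^*$.

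A *region* $\mathcal P$ is a product of nonempty polytopes $\mathcal P_x$ of distributions on states. The pessimistic value of $\mu^*$ is given by $f_{H+1}=0$ and
$$f_h(s)=\min_b\sum_a\mu_h^*(a|s)\Big(r(x)+\min_{p\in\mathcal P_x}pf_{h+1}\Big).\tag{3}$$

**Definition 3.** A region is *$\epsilon$-accurate* if it contains $P$ and $\mathbb E_{\mu^*,\nu}[V_h^*(s_h)-f_h(s_h)]\le\epsilon-1/K$ for all $h$ and $\nu$.

**Planning with promises.** The max-player remembers one number, the value it must still guarantee. This makes the constrained search a dynamic program. Appendix C proves the following.

**Lemma 1.** *Given a region $\mathcal P$, a tolerance $\epsilon$, a sub-stochastic kernel $\hat P$ and $u\in[0,1]^X$, the routine* PolicySearch *solves polynomially many linear programs. It returns a joint policy $\pi$, with max-player policy $\mu$, and certified values $L_h(s)$ that depend only on $\mathcal P$. If $\mathcal P$ is $\epsilon$-accurate, then for all $h$ and $\nu$:*

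1. $V^{\mu,\dagger}\ge V^*-2\epsilon$;
2. $\langle\hat d^\pi,u\rangle\ge\langle\hat d^{\mu^*,\nu},u\rangle$;
3. $0\le L_h\le V_h^*$ *and* $\mathbb E_{\mu^*,\nu}[V_h^*(s_h)-L_h(s_h)]\le\epsilon$.

**A chain of best responses.** In the lower bound, a known column forces the max-player to put mass on a certain row. A second column exploits that row unless a second row is also played, and so on along a hidden permutation. Without sampling a constant fraction of all $AB$ entries accurately, a batch advances only $O(1)$ links on average. Abandoning the chain after $O(M)$ links loses an $\Omega(M^{-2})$ fraction of the payoff scale.

## 5 Algorithms

The main algorithm has three stages. The first learns a rough region and a reference value. The second learns a tight kernel while playing only certified policies. The third refines the region in batches of growing length.

Let $Y=SH^3X\iota^3$ and let $C$ be a large constant. For $m\ge1$ set
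$$K_0=\lceil\sqrt{K/H}\rceil,\qquad K_1=\lceil K^{5/8}\rceil,\qquad K_{m+1}=\lceil\sqrt{KK_m}\rceil,$$
$$\epsilon_0=C\sqrt{\frac{H^3Y}{K_0}},\qquad \epsilon_m=C\left(\sqrt{\frac{H^2X\iota^3}{K_m}}+\sqrt{\frac{Y\epsilon_0}{K_m}}+\frac{H^2Y}{K_1}\right).$$

**Algorithm 1 (Main Algorithm).** Stop as soon as $K$ episodes have been played.

1. Let $\mathcal P^{\rm all}$ be the region of all kernels. Set $(\hat P,\mathcal D)\leftarrow\mathrm{RawExploration}(\mathcal P^{\rm all},H+1,K_0)$ and $\mathcal P^0\leftarrow\mathrm{CR}(\mathcal D,0)$. Let $v$ be the certified values of $\mathcal P^0$.
2. Set $(\hat P,\mathcal D)\leftarrow\mathrm{RawExploration}(\mathcal P^0,\epsilon_0,K_1)$.
3. For $m=1,2,\dots$, set $\mathcal P^m\leftarrow\mathrm{CR}(\mathcal D,v)$ and then $\mathcal D\leftarrow\mathrm{Design}(\mathcal P^m,\epsilon_m,\hat P,K_{m+1})$.

Each batch is one call to the following routine.

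**Algorithm 2 ($\mathrm{Design}(\mathcal P,\epsilon,\hat P,k)$).**

1. For $j=1,\dots,k$, put $u^j(x)=1/(1+\sum_{i<j}\hat d^{\pi^i}(x))$ and $\pi^j\leftarrow\mathrm{PolicySearch}(\mathcal P,\epsilon,\hat P,u^j)$.
2. Run the uniform mixture of $\pi^1,\dots,\pi^k$ for $k$ episodes and return the data.

For one batch of data, $N(x,s')$ is the transition count and $N(x)=\max\{1,\sum_{s'}N(x,s')\}$. The empirical next-state distribution is $\hat p_x$, taken to be uniform if $x$ is unvisited.

### 5.1 Raw Exploration

**Algorithm 3 ($\mathrm{RawExploration}(\mathcal P,\epsilon,k)$).** Start with $\hat P=0$. For $h=1,\dots,H$:

1. Set $\mathcal D\leftarrow\mathrm{Design}(\mathcal P,\epsilon,\hat P,k)$.
2. For each $x$ at step $h$ and each $s'$ with $N(x,s')\ge16H^2\iota$, set $\hat P_x(s')\leftarrow\hat p_x(s')$.

Return $\hat P$ and the data of the last batch.

### 5.2 Confidence Regions

The region $\mathrm{CR}(\mathcal D,v)$ consists, at each $x$, of the distributions $p$ with
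$$|p(s')-\hat p_x(s')|\le\sqrt{\frac{\hat p_x(s')\iota}{N(x)}}+\frac{\iota}{N(x)}\quad\text{for all }s',$$
$$|(p-\hat p_x)v_{h+1}|\le\sqrt{\frac{\mathbb V(\hat p_x,v_{h+1})\iota}{N(x)}}+\frac{H\iota}{N(x)}.$$
This is a polytope containing $\hat p_x$.

## 6 Conclusion

With $O(H+\log\log K)$ batches, the regret of self-play is of order $\sqrt{SABK}$, up to logarithms and powers of $H$. This rate is attained efficiently. Breaking the curse of multiagency takes polynomially many batches: for finding an equilibrium of an $n\times n$ matrix game to high accuracy, the number lies between $n^{1/4}$ and $n^{1/2}$ up to logarithms.

We have not determined that exponent or the exact power of $H$. It also remains open to extend Theorem 1 to the sum of both players' regrets.

## A Technical Lemmas

The first lemma combines the empirical Bernstein inequality [Maurer and Pontil, 2009] with Chernoff bounds.

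**Lemma 2.** *Consider $n$ i.i.d. variables in $[0,1]$ with mean $m$, empirical mean $\hat m$ and empirical variance $\hat\sigma^2$. Let $l$ be a sufficiently large constant times $\ln(2/\delta')$. With probability at least $1-\delta'$,*
$$|\hat m-m|\le\sqrt{\hat\sigma^2l/n}+l/n,\qquad m/2-l/n\le\hat m\le2m+l/n.$$

**Lemma 3.** *For every $\nu$, $\ \sum_xd^{\mu^*,\nu}(x)\,\mathbb V(P_x,V^*_{h+1})\le2H^2$.*

*Proof.* Let $m_h=\mathbb E[V^*_{h+1}(s_{h+1})\mid s_h]$. By Jensen's inequality and a shift of index, the sum is at most $\sum_h\mathbb E[V_h^*(s_h)^2-m_h^2]$. By (1), $m_h\ge V_h^*(s_h)-1$. Both numbers lie in $[0,H]$, so each term is at most $2H$. ∎

## B Lower Bound (Proof of Theorem 2)

Put $n=\min\{A,B\}$ and $T=260M$. Taking $c$ small ensures $n\ge20T$.

### B.1 A Chain Game

Split each player's actions into $n$ groups. On the side with $n$ actions the groups are singletons. On the other side each group has size at least
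$$\gamma=\lfloor\max\{A,B\}/n\rfloor\ge AB/(2n^2).$$
Write $\bar a,\bar b\in[n]$ for the groups of row $a$ and column $b$. *Block* $(i,j)$ is the set of entries with $(\bar b,\bar a)=(i,j)$ if $A\ge B$, and with $(\bar a,\bar b)=(i,j)$ if $A<B$.

Mark one uniformly random entry in each block, and draw a uniform permutation $\sigma$ of $[n]$, all independently. Let $I(a,b)=1$ if $(a,b)$ is the marked entry of a block $(i,\sigma(i))$, and $I(a,b)=0$ otherwise. Define
$$G(a,b)=\pm\big(I(a,b)-\mathbb I[\bar a=\bar b]\big)-\mathbb I[\bar b=1]/T,$$
with the plus sign if $A\ge B$ and the minus sign otherwise. Let $i_t=\sigma^t(1)$. For a row strategy $q$, let $q_j$ be the mass of row group $j$.

**Lemma 4.** *Suppose the cycle of $\sigma$ through $1$ is longer than $T$. If $q_{i_t}\le1/(2T)$ for some $1\le t\le64M$, then $\mathrm{val}(G)-\min_bG(q,b)\ge1/T^2$.*

*Proof.* The column through the marked entry of block $(i,\sigma(i))$ pays at most $q_{\sigma(i)}-q_i$, less $1/T$ if that column is in group $1$. Take these columns for $i=i_0,\dots,i_{t-1}$. If $A\ge B$, the first of them is in group $1$. If $A<B$, add any column of group $1$, which pays at most $q_1-1/T$.

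In both cases we have at most $t+1\le T/4$ columns, with total payoff at most $q_{i_t}-1/T\le-1/(2T)$. One of them pays at most $-2/T^2$.

It remains to find a strategy $q'$ that guarantees $-1/T^2$. Give group $i_j$ mass $(T-j)/T^2$ for $1\le j\le T$, and also for $j=0$ if $A<B$. These masses sum to at most $1$. Spread the remainder equally over all $n$ groups.

- If $A\ge B$, put the mass of group $\sigma(i)$ on the marked row of block $(i,\sigma(i))$. Column $i$ then pays $q'_{\sigma(i)}-q'_i-\mathbb I[i=1]/T$.
- If $A<B$, every column of group $\sigma(i)$ pays at least $q'_{\sigma(i)}-q'_i-\mathbb I[\sigma(i)=1]/T$.

All these quantities are at least $-1/T^2$. ∎

### B.2 Following a Permutation in Few Rounds

**Lemma 5.** *A randomized procedure asks $M$ rounds of queries of the form "is $\sigma(i)=j$?", with at most $2^{-14}n^2$ queries in expectation. It then outputs a set $J$ with $|J|\le2T$. With probability at least $1/2$, the cycle through $1$ is longer than $T$ and $i_t\notin J$ for some $1\le t\le64M$.*

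*Proof.* View $\sigma$ as a perfect matching from sources to targets. A source or target is *heavy* once it belongs to more than $n/32$ queried pairs. After each round, reveal all queried edges of $\sigma$ and all edges at heavy vertices. A source or target on no revealed edge is *free*. A *hit* is a queried edge whose endpoints were free at the start of its round.

Abort before any round that would bring the number of queries above $2^{-10}n^2$. Also abort after any round that brings the number of hits above $n/16$. Until an abort there are at most $n/16$ heavy vertices, and hence at most $n/8$ revealed edges.

*Step 1: unrevealed edges are nearly uniform.* Between rounds, and before any abort, condition on the procedure's coins, on everything revealed, and on at most $64M$ further edges. At least $3n/4$ sources remain. The rest of $\sigma$ is uniform among the perfect matchings that avoid the answered pairs. Each remaining vertex lies in at most $n/32$ such pairs.

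Take such a matching with $\sigma(i)=j$. For at least $n/2$ remaining sources $i'$, exchanging the targets of $i$ and $i'$ gives an admissible matching $\sigma'$. The map $(\sigma,i')\mapsto\sigma'$ is injective, because $i'=\sigma'^{-1}(j)$. Hence, for all remaining $i$ and $j$,
$$\mathbb P(\sigma(i)=j)\le2/n.\tag{4}$$
The expected number of hits is therefore at most $2^{-13}n$. By Markov's inequality, an abort has probability at most $2^{-4}+2^{-9}<1/8$.

*Step 2: a round makes constant progress.* Let $\ell$ be the number of vertices other than $1$ reachable from $1$ along revealed edges, capped at $64M$. We show that an executed round increases $\ell$ by at most $8$ in expectation.

Before the round, the revealed edges partition $[n]$ into cycles and paths, counting isolated vertices as paths. Each path leads from a free target to a free source. If $1$ is on a cycle, $\ell$ cannot grow. Otherwise, start a walk at the end of its path. A *step* exposes the edge out of the current source and moves to the end of the path that this edge enters. By (4), that path has at most $2$ vertices in conditional expectation.

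Now include the current round's queries when deciding what is queried or heavy. Call a step *lucky* if one of the following holds:

- the target it enters is heavy;
- the source at which it ends is heavy;
- it leaves a non-heavy source along a queried pair.

By (4), a step is lucky with conditional probability at most $\frac2n(\frac n{16}+\frac n{32})<\frac14$. If two consecutive steps are unlucky, the edge exposed by the second is not revealed in this round.

Stop the walk when steps $2k-1$ and $2k$ are both unlucky for some $k$, when it closes the cycle, or after $64M$ steps. The expected number of steps is at most $4$. The increase in $\ell$ is at most the total size of the paths entered, so its expectation is at most $8$.

*Step 3: conclusion.* By Step 2, the final value of $\ell$ equals $64M$ with probability at most $1/8$. The cycle through $1$ has length at most $T$ with probability $T/n$. Outside these events and an abort, $i_\ell$ is a free source and $\ell+1\le64M$.

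By (4), the probability that there is no abort, $i_\ell$ is free and $i_{\ell+1}\in J$ is at most $4T/n$. The total failure probability is at most $1/8+1/8+5T/n\le1/2$. ∎

### B.3 From Episodes to Queries

**The Markov game.** Let $H_0=\lfloor H/3\rfloor$ and $D=(S-3)H_0$. The states are a waiting state $s_1$, two absorbing states called good and bad, and $S-3$ decision states. The good state has reward $1$, and all other rewards are $0$.

At step $h\le H_0$, the waiting state moves to a uniform decision state with probability $1/(H_0-h+1)$, regardless of the actions. Otherwise it stays. Each episode thus visits exactly one of $D$ equally likely *contexts*, that is, pairs of a step and a decision state.

Each context has an independent copy of $G$. There, the joint action $(a,b)$ leads to the good state with probability $1/2+\Delta G(a,b)$, and to the bad state otherwise. We take
$$\alpha=2^{-16},\qquad\Delta=\min\Big\{\frac18,\ \alpha^2\sqrt{\frac{ABD}{6K}}\Big\}.$$

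Fix a max-player policy $\mu$, and let the opponent play action $1$ while waiting. Let $q^z$ be the law of the max-player's action at context $z$. It is determined by $\mu$ alone, since the earlier transitions are known. The opponent can best respond to each $q^z$, and at least $H/3$ steps follow each context. Hence
$$V^*-V^{\mu,\dagger}\ge\frac{H\Delta}{3D}\sum_z\Big(\mathrm{val}(G^z)-\min_bG^z(q^z,b)\Big).\tag{5}$$
Every summand is nonnegative.

**Lemma 6.** *Fix a context with permutation $\sigma$. The learner's run can be simulated exactly with $M$ rounds of queries to $\sigma$, using at most $3\alpha n^2$ queries in expectation.*

*Proof.* The simulator draws the marks, the other contexts and the learner's coins itself. Independently, for each entry it draws a *null* sequence of i.i.d. outcomes with the mean corresponding to $I=0$. For each marked entry it then draws a *planted* sequence with the mean corresponding to $I=1$, coupled to the null sequence as follows.

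The two means lie in $[1/4,3/4]$ and differ by $\Delta$, so their KL divergence is at most $6\Delta^2$. Let $k=\lfloor\alpha^2/(3\Delta^2)\rfloor$. By Pinsker's inequality, the sequences can be coupled so that their first $k$ terms agree with probability at least $1-\alpha$.

Each play of an entry requests its next outcome. The planted sequence is used at the marked entry of block $(i,j)$ exactly when $\sigma(i)=j$. The policy is fixed within a batch and each episode visits one context, so all requests of a batch can be generated before any of its outcomes. The simulator queries a block only if its two sequences differ at a requested term. This takes one round per batch.

Fix a block, and consider the modified run in which this block always uses its null sequences. The requests in that run are independent of the block's mark. They agree with the true requests up to and including the first request at which the two sequences differ. So if the block is queried, one of three events occurs:

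- Its sequences differ within the first $k$ terms. This has probability at most $\alpha$.
- In the modified run, the marked entry receives at least $k+1$ of the first $\lfloor\alpha\gamma(k+1)\rfloor$ requests to the block. At most $\alpha\gamma$ entries do so, so this has probability at most $\alpha$.
- In the true run, the block receives more than $\alpha\gamma(k+1)$ requests.

The context receives $K/D$ requests in expectation. Summing over blocks, the expected number of queries is at most
$$2\alpha n^2+\frac{K}{D\alpha\gamma(k+1)}\le2\alpha n^2+\frac{6\Delta^2Kn^2}{\alpha^3ABD}\le3\alpha n^2.\qquad∎$$

**Proof of Theorem 2.** Let $\mu$ be any policy computed from the run, such as $\hat\mu$ or one of the $\mu^k$. For a context $z$, let $J=\{j:q^z_j>1/(2T)\}$, so that $|J|\le2T$. By Lemmas 4–6, the summand for $z$ in (5) is at least $1/T^2$ with probability at least $1/2$. Call this event a *failure*.

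For $\hat\mu$, let $Z$ be the fraction of contexts that fail. For regret, let $Z$ be the fraction of episode-context pairs that fail. In both cases $Z\in[0,1]$ and $\mathbb EZ\ge1/2$, so $\mathbb P(Z\ge1/4)\ge1/3$. The same bound holds for some fixed game in the support of the prior.

When $Z\ge1/4$, (5) shows that the error, or the regret per episode, is at least $H\Delta/(12T^2)$. Since $D\ge SH/24$ and $T=260M$, both bounds follow. ∎

Lemmas 4–6 with $D=1$ give the corresponding bound for matrix games: $\Omega(AB/(M^4\epsilon^2))$ episodes when $\epsilon\le c/M^2$.

## C Efficient Implementation (Proof of Lemma 1)

### C.1 The Algorithm

Let $\eta=1/(HK)$. A *promise* is an element of $\{0,\eta,2\eta,\dots,H\}$. We compute sets $\mathcal G_h(s)$ of feasible promises and values $\Phi_h(s,g)$ backward, starting from $\mathcal G_{H+1}(s)=\{0\}$ and $\Phi_{H+1}=0$.

Fix $(h,s,g)$. The variables are a distribution $q$ on $[A]$ and numbers $y(a,b,s',g')\ge0$ for $g'\in\mathcal G_{h+1}(s')$. The constraints are $\sum_{g'}y(a,b,s',g')=q(a)$ for all $a,b,s'$, and
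$$\sum_a\Big(q(a)r(x)+\min_{p\in\mathcal P_x}\sum_{s',g'}p(s')\,y(a,b,s',g')\,g'\Big)\ge g\qquad\text{for all }b.\tag{6}$$
Put $g$ in $\mathcal G_h(s)$ if these constraints are feasible. The promise $0$ always is.

For feasible $g$, let $\Phi_h(s,g)$ be the maximum over $b_0\in[B]$ and feasible $(q,y)$ of
$$\sum_a\Big(q(a)u(h,s,a,b_0)+\sum_{s',g'}\hat P_{h,s,a,b_0}(s')\,y(a,b_0,s',g')\,\Phi_{h+1}(s',g')\Big).$$
Replacing each minimum in (6) by its dual gives, for each $b_0$, a linear program of polynomial size.

Define $L_h(s)=\max\mathcal G_h(s)$. The initial promise maximizes $\Phi_1(s_1,g)$ over feasible $g\ge L_1(s_1)-\epsilon$.

At $(h,s,g)$, the returned joint policy uses the optimal $(b_0,q,y)$. The min-player plays $b_0$ and the max-player draws $a\sim q$. After the opponent's actual action $b$ and the next state $s'$ are observed, the next promise is drawn from $y(a,b,s',\cdot)/q(a)$ using the shared seed. The occupancy $\hat d^\pi$ is computed by a forward recursion over pairs $(s,g)$.

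### C.2 Proof of Correctness

*Promises are kept.* Since $P\in\mathcal P$, constraint (6) implies that, whatever $b$ is played, the expected reward plus the expected next promise is at least the current promise. Summing over steps, the policy started at $(h,s,g)$ earns at least $g$ against every opponent. In particular $L_h\le V_h^*$.

*The search includes $\mu^*$.* Let $g_{H+1}=0$, and for $h\le H$ let
$$g_h(s)=\max\big\{0,\ \eta\lfloor f_h(s)/\eta\rfloor-(H-h)\eta\big\}.$$
Then $g_{h+1}\ge f_{h+1}-(H-h)\eta$. Choose $q=\mu_h^*(\cdot|s)$ and let the next promise be $g_{h+1}(s')$. By (3), the left side of (6) is at least $\max\{0,f_h(s)-(H-h)\eta\}\ge g_h(s)$.

By backward induction, every $g_h(s)$ is feasible. This choice of $(q,y)$ is available for every $b_0$, so the same induction gives
$$\Phi_1(s_1,g_1(s_1))\ge\max_\nu\langle\hat d^{\mu^*,\nu},u\rangle.$$

*The three claims.* We have $L_h\ge g_h\ge f_h-1/K$, so accuracy gives claim 3. Accuracy at $h=1$ also gives $g_1(s_1)\ge V^*-\epsilon\ge L_1(s_1)-\epsilon$. Thus $g_1(s_1)$ is an allowed initial promise.

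The chosen initial promise $g$ satisfies $\langle\hat d^\pi,u\rangle=\Phi_1(s_1,g)$, which proves claim 2. Finally $V^{\mu,\dagger}\ge g\ge L_1(s_1)-\epsilon\ge V^*-2\epsilon$, which is claim 1. ∎

## D Proof of Theorem 1

**The good event.** The reference vector is $0$ in the first stage and $v$ afterward. It is fixed before each batch in which it is used, and we write $v$ for it in both cases. Given the past, successive transitions from $x$ within a batch can be read from an i.i.d. sequence.

Apply Lemma 2 with a union bound over batches, tuples, next states and possible counts. With probability at least $1-\delta$, every batch, of length $k$ and policy $\pi$, satisfies
$$P\in\mathrm{CR}(\mathcal D,v),\qquad N(x)\ge kd^\pi(x)/2-\iota,$$
$$\hat p_x(s')\le2P_x(s')+\frac\iota{N(x)},\qquad\mathbb V(\hat p_x,v_{h+1})\le2\mathbb V(P_x,v_{h+1})+\frac{H^2\iota}{N(x)}.$$
The last bound applies Lemma 2 to $(v_{h+1}-P_xv_{h+1})^2/H^2$. We work on this event. Every $p$ in the region at $x$ then satisfies
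$$|p(s')-P_x(s')|\lesssim\sqrt{\frac{P_x(s')\iota}{N(x)}}+\frac\iota{N(x)},\qquad|(p-P_x)v_{h+1}|\lesssim\sqrt{\frac{\mathbb V(P_x,v_{h+1})\iota}{N(x)}}+\frac{H\iota}{N(x)}.\tag{7}$$

The *leak* of $\hat P$ is the largest probability, over $\nu$, that $(\mu^*,\nu)$ makes a transition outside the support of $\hat P$ before step $H$. We use three lemmas, proved below.

**Lemma 7.** *If $\mathcal P$ is $\epsilon$-accurate and $\hat P$ is tight, then $\mathrm{Design}(\mathcal P,\epsilon,\hat P,k)$ has regret at most $2\epsilon$ per episode. Its counts satisfy*
$$\max_\nu\sum_x\frac{\bar d^{\mu^*,\nu}(x)}{N(x)}\lesssim\frac{X\iota^2}k.\tag{8}$$

**Lemma 8.** *If $\mathcal P$ is $\epsilon$-accurate, then $\mathrm{RawExploration}(\mathcal P,\epsilon,k)$ keeps $\hat P$ tight throughout. The returned kernel has leak $O(Y/k)$, and the returned data satisfy (8) for that kernel.*

**Lemma 9.** *Suppose $\mathcal D$ satisfies (8) for a kernel with leak $\xi$. Suppose also that $0\le v_h\le V_h^*$ and $\mathbb E_{\mu^*,\nu}[V_h^*(s_h)-v_h(s_h)]\le\rho$ for all $h,\nu$. Then, for the region $\mathrm{CR}(\mathcal D,v)$ and all $h,\nu$,*
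$$\mathbb E_{\mu^*,\nu}[V_h^*(s_h)-f_h(s_h)]\lesssim\sqrt{\frac{H^2X\iota^3(1+S\rho)}k}+\frac Yk+H^2\xi.$$

**Accuracy of the regions.** The region $\mathcal P^{\rm all}$ is $(H+1)$-accurate. Lemmas 8 and 9, with $v=0$ and $\rho=H$, bound the expectations in Definition 3 for $\mathcal P^0$ by
$$\min\big\{H,\ O(\sqrt{Y/K_0}+H^2Y/K_0)\big\}\lesssim\sqrt{H^3Y/K_0}.$$
So $\mathcal P^0$ is $\epsilon_0$-accurate when $C$ is large.

By Lemma 1, the reference $v$ meets the hypothesis of Lemma 9 with $\rho=\epsilon_0$. By Lemma 8, the second stage returns a tight kernel with leak $O(Y/K_1)$, and data satisfying (8) with $k=K_1$. Since $K_1\le K_m\le K$, alternating Lemmas 9 and 7 shows that every $\mathcal P^m$ is $\epsilon_m$-accurate.

**Number of batches.** By induction, $K/K_m\le K^{2^{-m}}$. Hence $K_m\ge K/2$ once $m\ge\log_2\log_2K$, and the third stage has at most $\lceil\log_2\log_2K\rceil+1$ batches. The first two stages have at most $2H$.

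**Regret.** The first stage costs at most $H^2K_0\le\sqrt{H^3K}+H^2$. We have $\epsilon_0\lesssim H^{7/4}Y^{1/2}K^{-1/4}$ and $Y\ge H^3$. So the second stage costs at most $2HK_1\epsilon_0\lesssim H^2YK^{3/8}$.

Since $K_{m+1}\le\min\{K,2\sqrt{KK_m}\}$, each batch of the third stage costs at most
$$2K_{m+1}\epsilon_m\lesssim\sqrt{H^2X\iota^3K}+\sqrt{Y\epsilon_0K}+H^2YK^{3/8}\lesssim\sqrt{H^2X\iota^3K}+H^2YK^{3/8}.$$
Now $H^2X=H^3SAB$ and $H^2Y=H^6S^2AB\iota^3$, which gives the stated bound. PolicySearch is called $O(K)$ times, which gives the computational claim. ∎

### D.1 Proof of Lemma 7

By Lemma 1, every component of the mixture guarantees $V^*-2\epsilon$, and so does the mixture.

For coverage we use the potential argument of Zhang et al. [2022]. Define $u^{k+1}$ by the formula in Algorithm 2. The functions $u^j$ decrease in $j$, so Lemma 1 gives
$$k\langle\hat d^{\mu^*,\nu},u^{k+1}\rangle\le\sum_{j=1}^k\langle\hat d^{\pi^j},u^j\rangle=\sum_x\sum_{j=1}^k\frac{\hat d^{\pi^j}(x)}{1+\sum_{i<j}\hat d^{\pi^i}(x)}\le2X\ln(1+k).$$
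The last step uses $t\le2\ln(1+t)$ on $[0,1]$ and telescopes.

By (2) and the good event, $1/u^{k+1}(x)\le1+2e(N(x)+\iota)\lesssim\iota N(x)$. Together with $\bar d\le e\hat d$, this proves (8). ∎

### D.2 Proof of Lemma 8

If $N(x,s')\ge16H^2\iota$, the confidence constraint gives $|P_x(s')-\hat p_x(s')|\le\hat p_x(s')/(2H)$. This implies tightness. Otherwise the same constraint gives $P_x(s')\lesssim H^2\iota/N(x)$.

The values of $\bar d$ at step $h$ depend only on earlier steps of the support, which are final before batch $h$. By (8) for that batch, the probability of first leaving the support at step $h$ is at most a constant times
$$\sum_{x\text{ at step }h}\bar d^{\mu^*,\nu}(x)\frac{SH^2\iota}{N(x)}\lesssim\frac{SH^2X\iota^3}k.$$
Summing over $h$ bounds the leak by $O(Y/k)$. All of $\bar d$ is final before batch $H$, so that batch satisfies (8) for the returned kernel. ∎

### D.3 Proof of Lemma 9

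Let $w_h=V_h^*-f_h$ and $w'_h=V_h^*-v_h$. Both take values in $[0,H]$. Fix $x$ and a distribution $p$ in the region at $x$. Write $N=N(x)$ and drop the subscript $h+1$ from $f,v,w,w'$. Then
$$P_xV^*_{h+1}-pf=P_xw+(P_x-p)v+(P_x-p)w'-(P_x-p)w.$$
By (7), the last three terms satisfy
$$|(P_x-p)v|\lesssim\sqrt{\frac{(\mathbb V(P_x,V^*_{h+1})+HP_xw')\iota}N}+\frac{H\iota}N,$$
$$|(P_x-p)w'|\lesssim\sqrt{\frac{SH(P_xw')\iota}N}+\frac{SH\iota}N,$$
$$|(P_x-p)w|\le\frac{P_xw}H+O\Big(\frac{SH^2\iota}N\Big).$$
These use, respectively, $\mathbb V(P_x,v)\le2\mathbb V(P_x,V^*_{h+1})+2HP_xw'$, Cauchy–Schwarz and AM–GM.

We also have $P_xV^*_{h+1}-pf\le H$. Therefore
$$P_xV^*_{h+1}-pf\le(1+1/H)P_xw+\beta(x),\tag{9}$$
where, for a universal constant $C'$,
$$\beta(x)=\min\left\{H,\ C'\sqrt{\frac{(\mathbb V(P_x,V^*_{h+1})+SHP_xw')\iota}{N}}+\frac{C'SH^2\iota}N\right\}.$$

Let $\nu^\circ$ choose a minimizing $b$ in (3). By (1) and (9),
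$$w_h(s)\le\mathbb E_{\mu^*,\nu^\circ}\big[\beta(x_h)+(1+1/H)w_{h+1}(s_{h+1})\mid s_h=s\big].$$
Let $\nu'$ follow $\nu$ before step $h$ and $\nu^\circ$ from step $h$ on. Unrolling the recursion gives
$$\mathbb E_{\mu^*,\nu}[w_h(s_h)]\le e\langle d^{\mu^*,\nu'},\beta\rangle\le e\langle\bar d^{\mu^*,\nu'},\beta\rangle+eH^2\xi.$$
The second inequality holds because $\beta\le H$ and $d-\bar d$ has mass at most $\xi$ at each step.

By Lemma 3 and the hypothesis on $v$,
$$\sum_xd^{\mu^*,\nu'}(x)\big(\mathbb V(P_x,V^*_{h+1})+SHP_xw'\big)\le2H^2+SH^2\rho.$$
Cauchy–Schwarz and (8) now yield
$$\langle\bar d^{\mu^*,\nu'},\beta\rangle\lesssim\sqrt{\frac{H^2(1+S\rho)X\iota^3}k}+\frac{SH^2X\iota^3}k.$$
The last term is at most $Y/k$. ∎

## E Proof of Proposition 3

Let $G\in[0,1]^{A\times B}$ be the mean payoff matrix. Let $l=C_0\ln(2AB/(\epsilon\delta))$ and $\theta=\epsilon/(Cl)$. For a strategy pair $z=(p,q)$, put $F(z)=(-Gq,G^\top p)$.

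**Sampling.** One uniform batch of $\tilde O(AB/(M\epsilon)^2)$ episodes gives a matrix $\hat G$ with entrywise error at most $M\theta$. Let $\hat F$ be the linear map defined like $F$ with $\hat G$ in place of $G$.

To estimate $F(z)$, play $(\text{uniform},q)$ and $(p,\text{uniform})$ with equal probability. For each coordinate, average the first $k=\lceil l/(M\theta^2)\rceil$ outcomes, and call the result $\tilde F(z)$. One batch of $O((A+B)(k+l))$ episodes supplies these outcomes. Since $M\le1/\epsilon$, making $2M$ such estimates costs $\tilde O((A+B)/\epsilon^2)$ episodes.

By Chernoff and Hoeffding bounds, with probability $1-\delta/2$ the matrix $\hat G$ is as stated, no batch runs short, and every estimate has sup-norm error at most $\theta\sqrt M$.

**Iteration.** Let $\eta=1/(3M\theta)$, let $u_1$ be the uniform pair, and let $\mathrm{KL}$ sum the divergences of the two players. Write
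$$\mathrm{Prox}_u(g)=\arg\min_z\{\eta\langle g,z\rangle+\mathrm{KL}(z\|u)\}.$$
For $t=1,\dots,M$, define
$$z_t=\mathrm{Prox}_{u_t}(m_t),\quad m_t=\tilde F(u_t)+\hat F(z_t-u_t),\quad g_t=\tilde F(z_t),\quad u_{t+1}=\mathrm{Prox}_{u_t}(g_t).$$
The first two equations describe the saddle point of an entropy-regularized game with known matrix $\hat G$ and known linear terms. Each iteration therefore uses two batches.

**Analysis.** The three-point identity for the two prox steps, together with Pinsker's inequality $\mathrm{KL}(z\|u)\ge\|z-u\|_1^2/4$, gives for every $z$
$$\langle g_t,z_t-z\rangle\le\frac{\mathrm{KL}(z\|u_t)-\mathrm{KL}(z\|u_{t+1})}\eta+\eta\|g_t-m_t\|_\infty^2-\frac{\|z_t-u_t\|_1^2}{4\eta}.$$
Here $\|g_t-m_t\|_\infty^2\le2M^2\theta^2\|z_t-u_t\|_1^2+8M\theta^2$, and the negative term absorbs the first part. Summing over $t$,
$$\sum_t\langle g_t,z_t-z\rangle\le3M\theta\,(\ln(AB)+1).$$

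Reading the outcomes from i.i.d. sequences, the errors $F(z_t)-g_t$ are martingale differences whose coordinates are sub-Gaussian with variance proxy $O(1/k)$. A union bound over pure pairs shows that, with probability $1-\delta/2$,
$$\max_z\sum_t\langle F(z_t)-g_t,z_t-z\rangle\lesssim\sqrt{Ml/k}\le M\theta.$$
The duality gap of $\frac1M\sum_tz_t$ equals $\max_z\frac1M\sum_t\langle F(z_t),z_t-z\rangle$. It is thus $O(\theta l)$, which is at most $\epsilon$ for large $C$. ∎
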